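\documentclass[preprint,amsmath,amssymb,pre]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ee}{\mathsf E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ty}{\tilde y}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{Cavity Theory of On-line Learning from Finite Gaussian Training Sets with Adaptive Selection of Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cavity theory of on-line learning is extended, with proofs, to learners that choose the next example by looking at the current activations. The network is a perceptron with $N$ inputs, trained on $p=\alpha N$ recycled Gaussian examples. We first allow any randomized learner with forces bounded by $M$ and with resolution $1/\beta$, in a sense defined by relative entropy. On a grid of times up to $t$, its activations split into a Gaussian cavity activation and a reaction term, whose Green's function is measured from the run. The relative mean square error is $O[(t/\alpha)(\beta^2M^2\log p/N)^{1/3}]$. This covers nearly greedy selection and, at fixed $\beta$, polynomially long times. We then take a smooth learning rule and sample the examples according to a smooth priority that is bounded above and below. In this case the macroscopic equations close, have a unique solution, and give the large $N$ limit on every bounded time interval. The selection adds a new term to the Dyson equation.
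\end{abstract}

\maketitle

\section{Introduction}

A network trained on a finite set meets each example many times, so its weights become correlated with the data that drive them. For on-line learning, which uses one example per step, this feedback was first worked out for linear networks \cite{SB} and for the Hebbian rule \cite{RSC}. Heimel and Coolen \cite{HC} reduced general rules to a process for one effective example. Luo and Wong \cite{LW} derived that process by the cavity method. Their main result expresses the activation of a training example with label $\ty$ as
\begin{equation}\label{LWeq}
x(t)=h(t)+v\sum_{t_i<t}G(t,t_i)\,F(x(t_i),\ty).
\end{equation}
Here $v$ is the learning rate, $F$ is the learning rule, and the instants $t_i$ at which the example is learned form a Poisson process. The cavity activation $h$ is Gaussian, and the Green's function $G$ solves a Dyson equation. The derivation assumes that one added example perturbs the weights only slightly.

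Much of this picture has since been proved. Rigorous limits are known for least squares \cite{PLPP}, for gradient flow \cite{CCM}, for batches of extensive size \cite{GTMKZ}, and for a diffusion approximation \cite{NI}. The strongest result we know for single-example updates is that of Fan and Wang \cite{FW}. They establish the Poisson-driven limit on bounded time intervals, for twice differentiable rules in multi-index models.

In all of these works the sequence of examples ignores the state of the network. Many algorithms do the opposite. MinOver \cite{KM} and the relaxation method \cite{MS} learn the worst example, while importance sampling \cite{ZZ} and prioritized replay \cite{Schaul} favor examples with large errors. Exact high-dimensional theories of such selection exist for streams of fresh examples \cite{CMM} and for successive risk minimizations \cite{CL}. We know of none for on-line learning with recycled examples. The closest analogue is the Glauber dynamics of spin glasses \cite{Grunwald,Szamel}, for which Dandi \emph{et al.} \cite{DGPZ} solved a block approximation and conjectured that it agrees with single-site updates.

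Adaptive selection raises two difficulties. (a) The learning instants are correlated with the cavity activation, and a stimulus changes which examples are learned. (b) Trajectories can no longer be compared one by one. If the activations of two runs differ by $\epsilon$, one expects a fraction of order $\epsilon$ of their choices to differ, which moves the weights by order $\sqrt\epsilon$. The linear response argument of Ref.~\cite{LW} and the pathwise discretization of Ref.~\cite{FW} therefore do not carry over. We compare probability laws instead, by bounding the information about the inputs that the choices reveal.

We prove two results for a perceptron with Gaussian inputs.

(a) Theorem~\ref{th1} establishes the decomposition (\ref{LWeq}) at finite $N$, with a measured Green's function, for every learner with bounded forces and limited resolution. The learner may use the whole history of all activations. At fixed $p/N$, the theorem applies at bounded times to selection that is greedy up to a tolerance $O(N^{-1/2}\log^2N)$. At fixed resolution it applies up to times $o[(N/\log N)^{1/3}]$, with no convexity or stability assumption.

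(b) Theorem~\ref{th2} gives closed equations and proves convergence to their unique solution on bounded time intervals. It requires a smooth rule and a smooth priority that is bounded above and below. A constant priority gives the setting of Ref.~\cite{LW} without dynamical noise.

Several tools are borrowed. Gaussian conditioning is due to Bolthausen \cite{Bolt} and to Bayati and Montanari \cite{BM}, and our decomposition with measured coefficients is modelled on that of Li and Wei \cite{LiWei}. Freezing the activations over short windows follows Refs.~\cite{CCM,FW,DGPZ}. Bounding the effect of adaptivity by information comes from adaptive data analysis \cite{RZ}. Gronwall arguments for relative entropy are familiar from mean-field limits \cite{JW}.

Section~II defines the learners. Section~III states and proves the two theorems. Section~IV applies them to particular algorithms, and Sec.~V lists what remains open. The appendices treat the effective example and the solvability of the macroscopic equations.

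\section{Formulation}

The inputs $\xi^1,\dots,\xi^p$ are the rows of a $p\times N$ matrix $X$ with independent standard Gaussian entries, and $\alpha=p/N$. The teacher is a unit vector $B$, with activations $y=XB$. The label $\ty_\mu$ is a fixed measurable function of $y_\mu$ and a noise variable $z_\mu$. The $z_\mu$ are independent, identically distributed, and independent of $X$. Both classification and regression are included.

At step $k=0,1,\dots$, which corresponds to time $k/N$, the learner makes a \emph{decision}: it picks an example $\sigma_k$ and a force $f_k$. The weights start at $J(0)=0$ and follow
\begin{equation}\label{J}
J(k+1)=\omega J(k)+\frac{f_k}{N}\,\xi^{\sigma_k},\qquad \omega=1-\frac{\gamma}{N},
\end{equation}
where $\gamma\in[0,N]$ is the decay rate, written $v\lambda$ in Ref.~\cite{LW}. Define the \emph{embedding strengths}
\begin{equation}\label{a}
a_\mu(k)=\sum_{j<k,\ \sigma_j=\mu}\omega^{k-j-1}f_j .
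\end{equation}
Then $J=X^Ta/N$, and the activations are $x=XJ=Sa$ with $S=XX^T/N$.

Brackets $\av{\cdot}$ denote the average over the $p$ examples, $\E$ the expectation over data and decisions, and $\KL$ the relative entropy. Constants $K$ may change from line to line. We study two classes of learners.

\emph{Learners of limited resolution.} The decision at step $k$ is drawn from a distribution $\pi_k[x]$. It may depend measurably on the labels, the earlier decisions and the history $x(0),\dots,x(k)$. The learner has \emph{resolution} $1/\beta$ if, for fixed labels and earlier decisions and for any two sequences $x,x'$ in $\mathbb R^p$,
\begin{equation}\label{res}
\KL(\pi_k[x]\,\|\,\pi_k[x'])\le\beta^2\max_{j\le k}\max_\mu|x_\mu(j)-x'_\mu(j)|^2 .
\end{equation}
The main example is
\begin{equation}\label{soft}
\mathrm{Prob}(\sigma_k=\mu)\propto e^{\beta\ell(x_\mu(k),\ty_\mu)},\qquad
f_k=vF\big(x_{\sigma_k}(k)+\zeta_k/\beta,\ \ty_{\sigma_k}\big).
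\end{equation}
Here the loss $\ell$ is 1-Lipschitz in $x$, the $\zeta_k$ are independent standard Gaussians, and $F$ is any measurable function. Suppose the activations change by at most $\epsilon$. By Hoeffding's lemma the choice of $\sigma_k$ contributes at most $\beta^2\epsilon^2/2$ to the relative entropy. The Gaussian reading of $x_{\sigma_k}$ contributes at most the same amount. Hence Eq.~(\ref{res}) holds.

\emph{Smooth priority sampling.} Here there is no reading noise:
\begin{equation}\label{prio}
\mathrm{Prob}(\sigma_k=\mu)=\frac{r(x_\mu(k),\ty_\mu)}{\sum_\nu r(x_\nu(k),\ty_\nu)},\qquad
f_k=vF(x_{\sigma_k}(k),\ty_{\sigma_k}).
\end{equation}
We assume that $r$ and $F$ have continuous, uniformly bounded $x$-derivatives of orders one to three. We also assume that $0<r_-\le r\le r_+<\infty$, that $|F(0,\ty)|\le K(1+|\ty|)$, and that all moments of $\ty$ are finite. The learning rate is arbitrary, and $F$ need not be monotone. We often omit the argument $\ty$.

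\section{The Cavity Method}

\subsection{The cavity activation and the Green's function}

We construct the cavity activation from a single run. Let $a_1,\dots,a_L\in\mathbb R^p$ be snapshots of the embedding strengths, with $L\le\min(p,N-1)$. Put $J_l=X^Ta_l/N$, $x_l=Sa_l$, and
\[
R_l=B\cdot J_l,\qquad C_{lm}=J_l\cdot J_m,\qquad A_{lm}=\alpha\av{a_la_m}.
\]
The Gram--Schmidt procedure turns $a_1,a_2,\dots$ into $e_1,e_2,\dots$, and $B,J_1,J_2,\dots$ into $q_0,q_1,q_2,\dots$. A vector in the span of its predecessors is turned into zero. We call $i$ \emph{active} if $e_i\ne0$; otherwise $q_i=0$ as well. For $1\le i\le L$ define
\begin{equation}\label{gcd}
g_i=Xq_i-\sqrt N e_i,\qquad c_{li}=q_i\cdot J_l,\qquad d_{li}=e_i\cdot a_l/\sqrt N .
\end{equation}
The rows $c_l,d_l\in\mathbb R^L$ are supported on the active $i\le l$. They are the Cholesky factors in
\begin{equation}\label{chol}
c_l\cdot c_m=C_{lm}-R_lR_m,\qquad d_l\cdot d_m=A_{lm}.
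\end{equation}
Expanding $J_l$ in the $q_i$ gives
\begin{equation}\label{split}
x_l=h_l+o_l,\qquad h_l=R_ly+\sum_ic_{li}g_i,\qquad o_l=\sqrt N\sum_ic_{li}e_i .
\end{equation}
We call $h_l$ the cavity activation and $o_l$ the reaction term. Substituting $J_l=X^Ta_l/N$ into the definitions of $R_l$ and $c_{li}$ gives two more exact identities,
\begin{equation}\label{exact}
R_l=\alpha\av{ya_l},\qquad c_{li}=d_{li}+\alpha\av{g_ia_l}.
\end{equation}
The second will become the Dyson equation.

It remains to show that the $g_i$ behave as fresh Gaussian vectors. Suppose the decisions come in groups $\mathcal D_1,\dots,\mathcal D_L$, and that $a_l$ is a function of $\ty$, $\mathcal D_1,\dots,\mathcal D_l$ and $x_1,\dots,x_{l-1}$. Adjoin standard Gaussian vectors $g'_1,\dots,g'_L\in\mathbb R^p$, independent of everything else. We keep a \emph{record}, which starts with $y,\ty$. In round $l$ it receives, in this order,
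\[
\mathcal D_l,\qquad X^Te_l,\qquad (Xq_l,\,g_l').
\]
Let $\mathcal O_l$ be the record up to and including $X^Te_l$. It determines $a_m,J_m,e_m,q_m$ for $m\le l$, and $x_m$ for $m<l$.

\begin{lemma}\label{lem1}
Let $\PP$ be the joint law of data and decisions, under which $\mathcal D_l$ may depend on all of $X$. Let $\PP_0$ be another law with the same distribution of data, under which the conditional distribution of $\mathcal D_l$ depends only on $\ty$, the earlier decisions and $x_1,\dots,x_{l-1}$. Assume $H=\KL(\PP\|\PP_0)<\infty$.

Then there are vectors $\hat g_l$, each a function of the record at the end of round $l$, such that under $\PP$ the vector $\hat g_l$ is standard Gaussian and independent of $\mathcal O_l$. Moreover,
\begin{equation}\label{W}
W=\sup_b\av{\Big(\sum_ib_i(g_i-\hat g_i)\Big)^2}\quad\text{satisfies}\quad \E W\le K\,\frac{L+H}{p}.
\end{equation}
The supremum is over $|b|\le1$ supported on the active indices, and $K$ is an absolute constant.
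\end{lemma}

\begin{proof}
Let $\Pi_l$ project on the span of $e_1,\dots,e_l$, and $Q_l$ on that of $q_0,\dots,q_l$. Under $\PP_0$, each vector by which $X$ is multiplied depends only on earlier products and independent randomness. Gaussian conditioning \cite{Bolt,BM} then says that, given the record so far, the block of $X$ orthogonal to all vectors already used is still standard Gaussian.

Let $l$ be active. Given the record up to $\mathcal D_l$, the vector $Q_{l-1}^\perp X^Te_l$ is standard Gaussian under $\PP_0$, in a subspace of dimension between $N-L$ and $N$. Let $s_l>0$ be its length. For $i<l$, the vector $X^Te_i$ lies in the span of $J_1,\dots,J_i$. Therefore $q_l=Q_{l-1}^\perp X^Te_l/s_l$ and $\Pi_lXq_l=s_le_l$, so that
\[
g_l=\tilde g_l-\Pi_lg'_l+(s_l-\sqrt N)e_l,\qquad \tilde g_l=\Pi_l^\perp Xq_l+\Pi_lg_l' .
\]
This also holds $\PP$-almost surely, since $H<\infty$. For inactive $l$ put $\tilde g_l=g'_l$. Under $\PP_0$, the vector $\tilde g_l$ is standard Gaussian given $\mathcal O_l$.

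Let $\nu_l$ be the law of $\tilde g_l$ given $\mathcal O_l$ under $\PP$. The chain rule and data processing give
\[
\sum_l\E\,\KL(\nu_l\|\mathcal N(0,I))\le H .
\]
Let $\hat g_l$ be the image of $\tilde g_l$ under the increasing triangular map that carries $\nu_l$ to $\mathcal N(0,I)$. It is built from conditional distribution functions, so it is measurable in the record, and $\hat g_l$ is independent of $\mathcal O_l$. Talagrand's inequality \cite{Tal} bounds the mean square displacement of this map by $2\KL(\nu_l\|\mathcal N(0,I))$. Hence $\sum_l\E|\tilde g_l-\hat g_l|^2\le2H$.

Next consider the matrix with columns $\Pi_lg_l'$. In the basis $e_i$, and given data and decisions, it is an $L\times L$ standard Gaussian matrix with some entries set to zero. By Jensen's inequality its mean square operator norm is at most that of the full matrix, which is at most $KL$.

Finally, the matrix with columns $(s_l-\sqrt N)e_l$ has norm $\max_l|s_l-\sqrt N|$, the maximum being over active $l$. Let $\bar s_l$ be the conditional mean of $s_l$ under $\PP_0$. It lies in $[\sqrt{N-L-1},\sqrt N]$, so $|\bar s_l-\sqrt N|^2\le L+1$. Gaussian concentration gives $\E_0\max_le^{(s_l-\bar s_l)^2/4}\le\sqrt2L$. The inequality $\E Y\le H+\log\E_0e^Y$ then yields $\E\max_l(s_l-\bar s_l)^2\le4H+4\log(\sqrt2L)$. Adding the three contributions proves Eq.~(\ref{W}).
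\end{proof}

\begin{theorem}\label{th1}
Consider any learner of resolution $1/\beta$ with $|f_k|\le M$. Let $2\le p\le e^N$, and let $w\ge1$ and $L\le\min(p,N-1)$ be integers. Take $a_l=a(lw)$, and put
\begin{equation}\label{eps}
t=\frac{Lw}{N},\qquad \varepsilon^2=\frac t\alpha\left(\frac1w+\frac{\beta^2M^2w^2\log p}{N}\right).
\end{equation}
(i) There is a kernel $G$, common to all examples and computed from $R_l$, $C_{lm}$ and $A_{lm}$, such that
\begin{equation}\label{cav}
x_\mu(lw)=h_{l\mu}+\sum_{k<lw,\ \sigma_k=\mu}G(l,k)f_k .
\end{equation}
(ii) There are standard Gaussian vectors $\hat g_l$ with
\begin{equation}\label{gauss}
\E\max_{l}\frac{\av{(h_l-R_ly-\sum_{i\le l}c_{li}\hat g_i)^2}}{C_{ll}-R_l^2}\le K\varepsilon^2 .
\end{equation}
Each $\hat g_l$ is independent of the collection formed by $y$, $\ty$, the first $lw$ decisions, $J_1,\dots,J_l$, and all $x_m,\hat g_m$ with $m<l$.

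(iii) Let $\psi(u,y,\ty)$ be 1-Lipschitz in $u$ and vanish at $u=0$, and let $\zeta$ be an independent standard Gaussian. Then
\begin{equation}\label{hist}
\E\max_l\left|\av{\psi\Big(\frac{h_l-R_ly}{\sqrt{C_{ll}-R_l^2}},y,\ty\Big)}-\E\psi(\zeta,y_1,\ty_1)\right|\le K\varepsilon .
\end{equation}
The maxima run over $l\le L$ with $C_{ll}>R_l^2$, and $K$ is an absolute constant.
\end{theorem}

If $0<\beta^2M^2\log p\le N$, the choice $w=\lceil[N/(\beta^2M^2\log p)]^{1/3}\rceil$ gives
\begin{equation}\label{opt}
\varepsilon^2\le\frac{5t}{\alpha}\left(\frac{\beta^2M^2\log p}{N}\right)^{1/3}.
\end{equation}

\begin{proof}
(i) Each $\sqrt Ne_i$ is a combination of $a_1,\dots,a_i$ with coefficients determined by $A$. Thus $o_l=\sum_{m\le l}\mathcal G_{lm}a_m$, where $\mathcal G=cd^{-1}$ if all indices are active. By Eq.~(\ref{a}), Eq.~(\ref{cav}) holds with $G(l,k)=\sum_{k/w<m\le l}\mathcal G_{lm}\omega^{mw-k-1}$.

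(ii) Let $\mathcal D_l$ consist of the decisions at steps $(l-1)w,\dots,lw-1$. For $lw\le k<(l+1)w$, with $a_0=x_0=0$, predict the activations by
\[
\bar x(k)=\omega^{k-lw}x_l+u(k),\qquad u(k)=a(k)-\omega^{k-lw}a_l .
\]
Let $\PP_0$ be the law under which the decisions are drawn from $\pi_k[\bar x]$. It has the form required by Lemma~\ref{lem1}.

We have $x(k)-\bar x(k)=(S-I)u(k)$ and $\sum_\mu|u_\mu(k)|\le wM$. Bernstein's inequality and a union bound give $\E\max_{\mu,\nu}|S_{\mu\nu}-\delta_{\mu\nu}|^2\le K\log p/N$. The chain rule and Eq.~(\ref{res}) now give
\[
H\le K\,Lw\,\beta^2(wM)^2\,\frac{\log p}{N}.
\]
Hence $\E W\le K\varepsilon^2$. By Eqs.~(\ref{chol}) and (\ref{split}), every ratio in Eq.~(\ref{gauss}) is at most $W$.

(iii) The first argument of $\psi$ is $\sum_ib_ig_i$ with $b=c_l/|c_l|$. Replacing $g_i$ by $\hat g_i$ changes the average by at most $\sqrt W$. The rows $(y_\mu,\ty_\mu,\hat g_{1\mu},\dots,\hat g_{L\mu})$ are independent and identically distributed. Symmetrization and the contraction principle \cite{LT} show that the expected supremum, over unit vectors $b$, of the remaining deviation is at most $4\sqrt{L/p}\le4\varepsilon$.
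\end{proof}

\subsection{The student-teacher correlation and the autocorrelation}

For smooth priority sampling the macroscopic parameters can be predicted as well as measured. Fix $T<\infty$. A causal kernel acts by $(\Gamma b)(t)=\int_0^t\Gamma(t,s)b(s)\dd s$, and we put $\|\Gamma\|_t=\sup_{s\le t}\|\Gamma(s,\cdot)\|_{L^2}$.

An \emph{input} is a quadruple $(R,D,\Gamma,Z)$ of measurable functions. Here $r_-\le Z\le r_+$, and $D(t,s)=c(t)\cdot c(s)$ for a measurable map $c:[0,T]\to\ell^2$. Its \emph{size} is the largest of $\sup|R|$, $\sup|c|$ and $\|\Gamma\|_T$, and is assumed finite.

The \emph{effective example} for this input has $(y,\ty)$ distributed as in the training set. Its cavity activation is $h(t)=R(t)y+\sum_ic_i(t)\zeta_i$, with independent standard Gaussians $\zeta_i$. Given these variables, its learning instants $\tau_1<\tau_2<\cdots$ form a point process $n(\dd t)$ of intensity $\rho$, where
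\begin{equation}\label{eff}
\rho(t)=\frac{r(x(t))}{\alpha Z(t)},\qquad x=h+(1+\Gamma)a,\qquad
a(t)=v\sum_{\tau_i<t}e^{-\gamma(t-\tau_i)}F(x(\tau_i)).
\end{equation}
The activation thus has the form (\ref{LWeq}), with
\begin{equation}\label{G}
G(t,s)=e^{-\gamma(t-s)}+\int_s^t\Gamma(t,u)e^{-\gamma(u-s)}\dd u .
\end{equation}

Let $\Ee$ denote the average over the effective example. Its response $\chi$ is the causal kernel for which $(\chi b)(t)$ is the derivative of $\Ee a(t)$ at $\epsilon=0$ under $h\to h+\epsilon b$, with $\Gamma$ and $Z$ fixed. The macroscopic equations are
\begin{equation}\label{closed}
\begin{gathered}
R(t)=\alpha\Ee[ya(t)],\qquad A(t,s)=\alpha\Ee[a(t)a(s)],\qquad Z(t)=\Ee\,r(x(t)),\\
1+\Gamma=(1-\alpha\chi)^{-1},\qquad D=(1+\Gamma)A(1+\Gamma)^T .
\end{gathered}
\end{equation}
The autocorrelation is $C(t,s)=D(t,s)+R(t)R(s)$. We call a solution continuous if $R$, $A$, $Z$ and $t\mapsto\chi(t,\cdot)\in L^2$ are continuous.

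\begin{theorem}\label{th2}
Consider smooth priority sampling with fixed $v$ and $\gamma$, and let $N\to\infty$ with $p/N\to\alpha\in(0,\infty)$. For every $T$, Eqs.~(\ref{closed}) have exactly one continuous solution on $[0,T]$. For fixed times $t,s$,
\[
B\cdot J(\fl{Nt})\to R(t),\qquad J(\fl{Nt})\cdot J(\fl{Ns})\to C(t,s)
\]
in probability. For fixed $s_1,\dots,s_j$, the empirical distribution of
\[
\big(y_\mu,\ty_\mu,x_\mu(\fl{Ns_1}),\dots,x_\mu(\fl{Ns_j})\big)
\]
converges weakly, in probability, to the law of $(y,\ty,x(s_1),\dots,x(s_j))$ for the effective example.
\end{theorem}

The proof uses the following estimates, which are derived in Appendix~\ref{appA}. For two inputs put
\[
\Delta(t)=\sup_{s,s'\le t}\big(|R-R'|(s)+|D-D'|(s,s')\big)+\|\Gamma-\Gamma'\|_t,\qquad
\Delta_Z(t)=\sup_{s\le t}|Z-Z'|(s).
\]

\begin{lemma}\label{lem2}
For inputs of size at most $\kappa$ and $s\le t\le T$, the following hold with constants $K_\kappa$.

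(i) $\Ee a(t)^4+\|\chi\|_T\le K_\kappa$, and $\Ee[a(t)-a(s)]^2+\|\chi(t,\cdot)-\chi(s,\cdot)\|_{L^2}^2\le K_\kappa(t-s)$.

(ii) $\Ee[\zeta_ia(t)]=(\chi c_i)(t)$.

(iii) Each of $\Ee[ya(t)]$, $\Ee[a(t)a(s)]$ and $\chi(t,\cdot)\in L^2$ differs between the two inputs by at most $K_\kappa[\int_0^t(\Delta^2+\Delta_Z^2)]^{1/2}$.

(iv) Let $\psi$ be bounded, with two bounded continuous derivatives in its first $j$ arguments, and let $s_1,\dots,s_j\le t$. Then $\Ee\psi(x(s_1),\dots,x(s_j),y,\ty)$ differs between the two inputs by at most $K_{\kappa,\psi}[\Delta(t)+(\int_0^t\Delta_Z^2)^{1/2}]$.
\end{lemma}

Existence and uniqueness are proved in Appendix~\ref{appB}. We now prove convergence.

\subsection{Convergence to the effective example}

In this subsection $R,A,D,\chi,\Gamma,Z$ denote the solution of Eqs.~(\ref{closed}), and $T$ exceeds all times in the theorem. We write $\alpha$ also for $p/N$, which affects only $o(1)$ terms. Let $\delta=T/L$ and $t_l=l\delta$. Put $[t]=t_l$ for $t_l<t\le t_{l+1}$, and $[0]=0$. Limits $N\to\infty$ are taken at fixed $\delta$, and $o_P(1)$ denotes a term that tends to zero in probability. The constants $K$ and $K_\kappa$ do not depend on $\delta$ or $N$.

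\emph{Step 1: freezing the activations.} Let the steps occur at the ticks of an independent Poisson clock of rate $N$, and let $k(t)$ count the ticks before $t$. We write $a(t),x(t),J(t)$ for the values at step $k(t)$. The instants $n_\mu(\dd t)$ of example $\mu$ have intensity $\rho_\mu=r(x_\mu)/(\alpha\av{r(x)})$.

All intensities below lie between two positive constants. Splitting $n_\mu$ into its compensator and a martingale gives, for predictable $\phi_\mu$,
\begin{equation}\label{basic}
\E\av{\Big(\int_s^t|\phi|\,\dd n\Big)^2}\le K\int_s^t\E\av{\phi(u)^2}\dd u .
\end{equation}
Let $\Omega$ be the event that $\|S\|\le K_0$ and $\av{\ty^2}\le K_0$. For large $K_0$ its probability tends to one. With $f_\mu=vF(x_\mu)$ we have $|a_\mu(t)|\le\int_0^t|f_\mu|\dd n_\mu$, and $\av{f^2}\le K(1+\av{a^2})$ on $\Omega$. Equation~(\ref{basic}) and Gronwall's inequality give $\E1_\Omega\av{\sup_ta(t)^2}\le K$. Furthermore,
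\begin{equation}\label{semi}
a_\mu(t)=\int_{[0,t)}f_\mu\,\dd n_\mu-\gamma\int_0^ta_\mu\,\dd s-\frac\gamma N\int_{[0,t)}a_\mu\,(\dd k-N\dd s).
\end{equation}
On $\Omega$, the last term is a martingale whose mean square, averaged over $\mu$, grows at rate $O(1/N)$. It follows that
\begin{equation}\label{incr}
\E1_\Omega\av{\sup_{s\le u\le t}[a(u)-a(s)]^2}\le K(t-s).
\end{equation}
Since $k(t)/N\to t$, Eq.~(\ref{incr}) shows that it is enough to prove the theorem for the clocked process.

Using the \emph{same} instants, define frozen variables by
\[
\bar a_\mu(t)=v\int_{[0,t)}e^{-\gamma(t-s)}F(\bar x_\mu([s]))\,n_\mu(\dd s),\qquad \bar x=S\bar a,\qquad
\bar\rho_\mu(t)=\frac{r(\bar x_\mu([t]))}{\alpha\av{r(\bar x([t]))}} .
\]
The moment bound and Eq.~(\ref{incr}) hold for $\bar a$ by the same argument. Subtract from Eq.~(\ref{semi}) its analogue for $\bar a$, which has no last term. Then $e(t)=\E1_\Omega\av{[a(t)-\bar a(t)]^2}$ satisfies
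\[
e(t)\le K\int_0^t\big\{e(s)+e([s])+\delta\big\}\dd s+K/N .
\]
Hence, for $N\ge1/\delta$,
\begin{equation}\label{frozen}
\E1_\Omega\av{[a(t)-\bar a([t])]^2+[x(t)-\bar x([t])]^2+[\rho(t)-\bar\rho(t)]^2}\le K\delta .
\end{equation}

Outside $\Omega$ we redefine the process by setting $\rho=\bar\rho$, which does not affect the theorem. Let $\PP_0$ be the law under which the intensities are always $\bar\rho$. The likelihood formula for point processes \cite{Bre} gives
\[
H=\E\sum_\mu\int_0^T\Big(\rho_\mu\log\frac{\rho_\mu}{\bar\rho_\mu}-\rho_\mu+\bar\rho_\mu\Big)\dd t\le Kp\delta .
\]
We apply Lemma~\ref{lem1} with $a_l=\bar a(t_l)$, and with $\mathcal D_l$ the instants of all examples in $(t_{l-1},t_l]$. This provides the vectors $\hat g_l$, with $\E W\le K\delta+o(1)$.

\emph{Step 2: comparison with independent examples.} Let $\theta=(R_l,c_l)_{l\le L}$ be deterministic for the moment, with $R_0=0$, $c_0=0$ and $c_{li}=0$ for $i>l$. Define step functions by $R^\theta(t)=R_l$ and $c(t)=c_l$ when $[t]=t_l$, and put
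\[
h_\mu^\theta(t)=R^\theta(t)y_\mu+\sum_ic_i(t)\hat g_{i\mu}.
\]
Compute $a^\theta_\mu,x^\theta_\mu,\rho_\mu^\theta$ from Eq.~(\ref{eff}), using $h^\theta_\mu$, the actual instants of example $\mu$, and the functions $\Gamma,Z$. Let $\Ee_\theta$ refer to the effective example with input $(R^\theta,c\cdot c,\Gamma,Z)$. The \emph{history} of $\mu$ up to $t$ consists of $y_\mu$, $\ty_\mu$, the $\hat g_{i\mu}$ with $t_i\le t$, and its instants in $[0,t]$.

Let $\mathcal F_t$ be generated by the instants up to $t$ and the record through the last round with $t_l\le t$. In this filtration $n_\mu$ has intensity $\rho_\mu^{\mathcal F}$, the predictable projection of $\rho_\mu$ \cite{Bre}. Since $\bar\rho$ is $\mathcal F$-predictable, Jensen's inequality and Eq.~(\ref{frozen}) give
\begin{equation}\label{proj}
\E\int_0^T\av{(\rho^{\mathcal F}-\bar\rho)^2}\dd t\le K\delta .
\end{equation}

Let $\Lambda^\theta_t$ be the $\mathcal F$-martingale likelihood ratio that changes the intensities from $\rho^{\mathcal F}$ to $\rho^\theta$. The variable $\Lambda^\theta_{t_l}$ is determined by $\mathcal O_l$. Therefore, under $\Lambda_t^\theta\PP$, each $\hat g_l$ with $t_l\le t$ is still standard Gaussian and independent of $\mathcal O_l$. Also $\rho^\theta_\mu$ depends only on the history of $\mu$. So under $\Lambda^\theta_t\PP$ the $p$ histories up to $t$ are independent, each with law $\Ee_\theta$.

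Put $\eta_\theta(t)=\int_0^t\av{(\rho^{\mathcal F}-\rho^\theta)^2}$. Under $\PP$, the variable $-\log\Lambda_t^\theta$ is at most $Kp\,\eta_\theta(t)$ plus a martingale of variance $O(p)$. For any bounded function $\phi$ of the history up to $t$,
\[
\E\big[\Lambda^\theta_t\exp\big(p\av\phi-p\log\Ee_\theta e^\phi\big)\big]=1 .
\]
Markov's inequality then gives $\av\phi-\log\Ee_\theta e^\phi\le K\eta_\theta(t)+o_P(1)$.

Given a function $\Psi$ of the history and a real number $u$, let $\phi$ be $u\Psi$ clipped to $[-1,1]$. Then $|u\Psi-\phi|\le u^2\Psi^2$ and $e^\phi\le1+\phi+\phi^2$. Consequently
\begin{equation}\label{key}
u\big(\av\Psi-\Ee_\theta\Psi\big)\le K\eta_\theta(t)+u^2\big(\av{\Psi^2}+2\Ee_\theta\Psi^2\big)+o_P(1).
\end{equation}
We use Eq.~(\ref{key}) with $t=t_l$ for the functions
\begin{equation}\label{list}
ya^\theta(t_l),\qquad a^\theta(t_l)a^\theta(t_m)\quad(m\le l),\qquad a^\theta(t_l)\sum_{i\le l}b_i\hat g_i\quad(|b|\le1).
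\end{equation}
We also use it at a fixed $t$ for $\psi(x^\theta(s_1),\dots,x^\theta(s_j),y,\ty)$, with $\psi$ as in Lemma~\ref{lem2}(iv).

In these cases the $o_P(1)$ term is uniform over $(\theta,b,u)$ in bounded sets. To see this, note that $\Psi$, $\Psi^2$ and $\rho^\theta$ are Lipschitz in the parameters on such sets. By the recursion in Appendix~\ref{appA}, the Lipschitz constant for an example with $n$ instants is at most a constant times $K^{n}(1+|y|+|\ty|+\sum_i|\hat g_i|)^4$. The average of this bound is tight, because $n$ is dominated by a Poisson variable. The $\Ee_\theta$ terms are continuous in the parameters. A finite net therefore gives uniformity.

We may thus insert the measured values of $\theta$ from Eq.~(\ref{gcd}), and a random $u$. Write $\hat a,\hat x,\hat h,\hat\rho,\eta$ for the resulting quantities. Suppose $\av{\Psi^2}+2\Ee_\theta\Psi^2\le K'$ for a constant $K'$. Taking $u=(\av\Psi-\Ee_\theta\Psi)/(2K')$ gives
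\begin{equation}\label{key2}
\big(\av\Psi-\Ee_\theta\Psi\big)^2\le4KK'\eta(t)+o_P(1).
\end{equation}

\emph{Step 3: localization.} Let $\Omega_t$ be the part of $\Omega$ on which each of
\[
\max_{t_l<t}\big(|J_l|^2+\av{a_l^2}\big),\qquad
\sup_{|b|\le1}\av{\Big(b_0y+\sum_{0<t_i<t}b_i\hat g_i\Big)^4},\qquad
\av{\sup_{s\le t}\hat a(s)^4}
\]
is at most $\kappa$, where $\kappa\ge1$. These events decrease with $t$. They are predictable in the filtration generated by the data, the $g'_l$ and the instants. On $\Omega_t$, Eq.~(\ref{key2}) applies with $K'=K_\kappa$ to the functions (\ref{list}) with $t_l<t$.

We claim that $\limsup_N\PP(\Omega_T^c)\to0$ as $\kappa\to\infty$, uniformly in $\delta$. The first quantity is controlled by Step 1. The second tends to 3 by the law of large numbers. For the third, the recursion (\ref{eff}) and the Cauchy--Schwarz inequality give
\[
\av{\sup_s\hat a(s)^4}\le\av{K^{n+1}}^{1/2}\av{1+\ty^8+\int_0^T\hat h^8\,\dd n}^{1/2}.
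\]
On the window $(t_l,t_{l+1}]$ write $\hat h=|J_l|\,h^\circ$, where $h^\circ$ is a combination of $y$ and the $\hat g_i$ whose coefficients have norm at most one. Bounded intensities and the law of large numbers give $\limsup_N\E\av{\int (h^\circ)^8\dd n}\le K$. Together with the bound on $\max_l|J_l|$, this proves the claim.

\emph{Step 4: closing the estimates.} Define
\begin{align*}
m(t)&=\E1_{\Omega_t}\av{[\bar x([t])-\hat x(t)]^2+[\bar\rho(t)-\hat\rho(t)]^2},\\
U(t)^2&=\delta+W+\eta(t)+\av{\sup_{s\le t}[\bar a(s)-\hat a(s)]^2}.
\end{align*}
Equations~(\ref{basic}) and (\ref{proj}), with $1_{\Omega_t}\le1_{\Omega_s}$ for $s\le t$, give
\begin{equation}\label{U}
\E1_{\Omega_t}U(t)^2\le K\Big(\delta+\int_0^tm\Big)+o(1).
\end{equation}

Let $\Delta(t)$ be the distance between the measured input $(R^\theta,c\cdot c,\Gamma,Z)$ and the solution. Put $V(t)^2=U(t)^2+\int_0^t\Delta^2$. We work on $\Omega_t$, and write $O(V)$ for a term bounded by $K_\kappa V(t)+o_P(1)$.

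Start from the exact identities (\ref{chol}) and (\ref{exact}), with $t_m\le t_l<t$, and make three replacements. First replace $a_l$ by $\hat a(t_l)$ and $g_i$ by $\hat g_i$, at a cost controlled by $U$. Next replace $\av\cdot$ by $\Ee_\theta$, using Eq.~(\ref{key2}). Finally pass to the solution, using Lemma~\ref{lem2}(ii) and (iii). The result is
\begin{equation}\label{three}
R_l=R(t_l)+O(V),\quad d_l\cdot d_m=A(t_l,t_m)+O(V),\quad c_l=d_l+\alpha(\chi c)(t_l)+O(V).
\end{equation}
The last relation holds in Euclidean norm. It follows by testing against unit vectors $b$ supported on the active $i\le l$, since all three vectors are supported there. Only finitely many times enter, so the $o_P(1)$ term is uniform in $t$.

Extend $d_l$ to a step function as we did for $c_l$. By Lemma~\ref{lem2}(i), $R$, $A$ and $\chi$ change by $O(\sqrt\delta)$ within a window. Thus $(1-\alpha\chi)c=d+O(V)$ uniformly on $[0,t]$, and so
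\begin{equation}\label{cd}
c=(1+\Gamma)d+O(V).
\end{equation}
With Eq.~(\ref{three}) this gives $c(s)\cdot c(s')=D(s,s')+O(V)$ for $s,s'\le t$. Hence $\Delta(t)=O(V)$. Since $U$ is nondecreasing, Gronwall's inequality yields
\begin{equation}\label{Delta}
\Delta(t)+V(t)\le K_\kappa U(t)+o_P(1)\qquad\text{on }\Omega_t .
\end{equation}

Now apply the linear map $b\mapsto\sqrt N\sum_ib_ie_i$ to Eq.~(\ref{cd}). It sends $c_l$ to $o_l$ and $d_l$ to $a_l$, and the image of $b$ has root mean square at most $|b|/\sqrt\alpha$. By Eq.~(\ref{split}), in root mean square over the examples,
\[
\bar x([t])-\hat x(t)=\big((1+\Gamma)\{\bar a([\,\cdot\,])-\bar a\}\big)(t)+O(V).
\]
By Eq.~(\ref{incr}) for $\bar a$, the first term on the right has expected mean square at most $K\delta$ on $\Omega$. For the intensities,
\[
\av{[\bar\rho(t)-\hat\rho(t)]^2}\le K\av{[\bar x([t])-\hat x(t)]^2}+K\big|\av{r(\hat x(t))}-Z(t)\big|^2+o(1).
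\]
At each fixed $t$, Eq.~(\ref{key2}) and Lemma~\ref{lem2}(iv) give $\av{r(\hat x(t))}-Z(t)=O(V)$.

The average in the definition of $m(t)$ is at most $K_\kappa$ on $\Omega_t$. The $o_P(1)$ terms therefore contribute only $o(1)$ to $m(t)$. Combining the last two displays with Eqs.~(\ref{U}) and (\ref{Delta}), we obtain
\[
m(t)\le K_\kappa\Big(\delta+\int_0^tm\Big)+o(1).
\]
Fatou's lemma and Gronwall's inequality give $\limsup_Nm(t)\le K_\kappa\delta$. By Eq.~(\ref{U}), also $\limsup_N\E1_{\Omega_T}U(T)^2\le K_\kappa\delta$.

This controls every quantity in the theorem. On $\Omega$ we have $|J(t)-J_l|^2\le K\av{[a(t)-\bar a([t])]^2}$ when $[t]=t_l$. So Eqs.~(\ref{chol}), (\ref{frozen}) and (\ref{Delta}) bound the errors in $R$ and $C$. For $\psi$ as in Lemma~\ref{lem2}(iv), we pass from $\av{\psi(x)}$ to $\av{\psi(\hat x)}$ by Eq.~(\ref{frozen}) and the bound on $m$. We then pass to $\Ee_\theta\psi$ by Eq.~(\ref{key2}), and to $\Ee\psi$ by Lemma~\ref{lem2}(iv). On $\Omega_T$, each error is $o_P(1)$ plus a term of mean square at most $K_\kappa\delta+o(1)$. Letting $N\to\infty$, then $\delta\to0$, and then $\kappa\to\infty$ completes the proof of Theorem~\ref{th2}. \hfill$\square$

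\subsection{The training and generalization errors}

Consider noiseless classification under the assumptions of Theorem~\ref{th2}. The generalization error is the angle between $J$ and $B$ divided by $\pi$, and the training error is the fraction of examples with $\ty x<0$. They converge in probability to
\[
E_g(t)=\frac1\pi\arccos\frac{R(t)}{\sqrt{C(t,t)}},\qquad E_t(t)=\Ee\,1\{\ty x(t)<0\}.
\]
The first limit requires $C(t,t)>0$. The second requires that $x(t)$ have no atom at zero.

The Monte Carlo procedure of Ref.~\cite{LW} needs one modification. Candidate instants are drawn at the constant rate $\rho_+=r_+/(\alpha r_-)$ and examined in chronological order. A candidate at time $t$ is kept with probability $\rho(t)/\rho_+$.

\section{Results and discussions}

\emph{The response due to selection.} Let a dot denote the derivative under $h\to h+\epsilon b$ at fixed learning instants. Differentiating the density (\ref{dens}) below gives
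\begin{equation}\label{resp}
(\chi b)(t)=\Ee\,\dot a(t)+\Ee\Big[a(t)\int_{[0,t)}\frac{r'(x(s))}{r(x(s))}\,\dot x(s)\,\{n(\dd s)-\rho(s)\dd s\}\Big].
\end{equation}
The first term is the change of the forces. The second is the change of the learning instants, and it vanishes for uniform sampling.

For uniformly sampled Adaline, $F=\ty-x$, the Laplace transform of the Dyson equation in (\ref{closed}) is
\[
\tilde G(z)^{-1}=z+\gamma+\frac{v}{1+v\tilde G(z)/\alpha},
\]
in agreement with Ref.~\cite{LW}. For the Hebbian rule, $F=\ty=\pm1$, the first term of Eq.~(\ref{resp}) is zero, so uniform sampling leaves $G$ equal to the bare function $e^{-\gamma(t-s)}$. With a priority of the form $r(\ty x)$, the second term gives
\[
\alpha\int_0^t\chi(t,s)\dd s=vt\,\frac{r'(0)}{r(0)}+o(t)\qquad(t\to0).
\]
Selection alone therefore changes the Green's function whenever $r'(0)\ne0$.

\emph{Importance sampling.} Let $r$ be a smooth positive function of the residual $\ty-x$ that is constant outside a bounded interval, and let $F=(\ty-x)/r$. Equation~(\ref{eff}) becomes
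\[
\dd a=\Big[-\gamma a+\frac{v}{\alpha Z}(\ty-x)\Big]\dd t+\dd\mathcal M,\qquad
\frac{\dd}{\dd t}\Ee\mathcal M^2=\frac1\alpha\Big(\frac vZ\Big)^2\,\Ee[r]\;\Ee\Big[\frac{(\ty-x)^2}{r}\Big],
\]
where $\mathcal M$ is a martingale given $h$ and $\ty$. The drift is that of uniformly sampled Adaline with learning rate $v/Z(t)$. The force fluctuation $\Ee(\ty-x)^2$ of Ref.~\cite{LW} is replaced by $\Ee[r]\,\Ee[(\ty-x)^2/r]$. This expression is familiar from Ref.~\cite{ZZ}. It depends on the whole distribution of residuals, which Theorem~\ref{th2} supplies.

\emph{Nearly greedy selection.} Fix $\alpha$, and use Eq.~(\ref{soft}) with a bounded rule. The probability that the chosen loss falls short of the largest loss by more than $3\log p/\beta$ is at most $p^{-2}$ per step. Take $\beta=\sqrt N/\log N$. With high probability, every example learned in a bounded time then has a loss within $O(N^{-1/2}\log^2N)$ of the worst. Equation~(\ref{opt}) still gives $\varepsilon^2=O[(\log N)^{-1/3}]$. The choice $\ell=-\ty x$, $F=\ty=\pm1$ is MinOver up to this tolerance.

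\emph{Long times.} For fixed $\alpha$, $\beta$ and $M$, Eq.~(\ref{opt}) tends to zero for all $t=o[(N/\log N)^{1/3}]$. No factor exponential in $t$ appears, because the proof of Theorem~\ref{th1} adds up relative entropies and never compares two trajectories. Discontinuous rules, such as the perceptron rule, are included when read through the noise in Eq.~(\ref{soft}).

\section{Conclusion}

For Gaussian inputs, the cavity relation of Luo and Wong does not depend on uniform sampling. With a measured Green's function, it holds for all learners with bounded forces and limited resolution. For smooth priority sampling it closes into deterministic equations, in which the Poisson instants are replaced by a point process driven by the activation itself.

Compared with Ref.~\cite{FW}, the gain is adaptive selection, together with the finite-size and long-time bound of Theorem~\ref{th1}. For uniform sampling, Ref.~\cite{FW} remains more general in other respects, since it allows non-Gaussian inputs, several hidden units and general regularizers.

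Three questions are left open. Theorem~\ref{th1} does not reach exactly greedy selection. It also does not assert that the measured parameters have a deterministic limit. Theorem~\ref{th2} gives that limit, but it excludes rules with kinks, such as Adatron, and says nothing about the stationary state.

\appendix

\section{Sequence averages for the effective example}\label{appA}

We prove Lemma~\ref{lem2}. Constants here may depend on $\kappa$. Given $h$ and $\ty$, the instants $\tau_1<\dots<\tau_n$ in $[0,t)$ have density
\begin{equation}\label{dens}
\Lambda=\prod_{i=1}^n\rho(\tau_i)\,\exp\int_0^t[1-\rho(s)]\dd s\le K^{n+1}
\end{equation}
with respect to a Poisson process of unit rate. We first fix the instants, then average over $h$ and $\ty$, and average over the Poisson process last. Put
\[
\nu=\dd s+\sum_i\delta_{\tau_i}\quad\text{on }[0,t],\qquad Y=1+|y|+|\ty|+\int|h|\,\dd\nu .
\]
At fixed instants, each moment of $Y$ is at most $K^{n+1}$. For deterministic $\phi\ge0$, the Poisson average satisfies
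\begin{equation}\label{mecke}
\E_{\rm Poi}\Big[K^{n+1}\int\phi\,\dd\nu\Big]\le K'\int_0^t\phi\,\dd s .
\end{equation}

The forces solve the triangular recursion
\[
f_i=vF\Big(h(\tau_i)+\sum_{j<i}G(\tau_i,\tau_j)f_j\Big),\qquad |G|\le K .
\]
Induction on $i$ gives $|f_i|\le K^{n+1}[1+|\ty|+\sum_j|h(\tau_j)|]$. It also bounds the derivatives of $f_i$ of orders one to three, with respect to the $h(\tau_j)$, by $K^{n+1}$.

Let $\Phi=\Psi\Lambda$, where $\Psi$ is $a(t)$, $ya(t)$ or $a(t)a(s)$, and regard $\Phi$ as a functional of $h$. The first derivative of $x(u)$ is $\delta_u$ plus atoms at the instants. Its higher derivatives are supported on the instants. Apart from the values $h(\tau_i)$, the path enters $\Phi$ only through $\int\rho\,\dd u$. The chain and product rules therefore give the following property:
\begin{quote}
For $j=1,2,3$, the derivative $\Phi^{(j)}$ is a signed measure on $[0,t]^j$, and every one-dimensional marginal of $|\Phi^{(j)}|$ is at most $K^{n+1}Y^2\nu$.
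\end{quote}

For $\Psi=a(t)$, the average of $\Phi_b=\int b\,\dd\Phi^{(1)}$ is $(\chi b)(t)$. By Eq.~(\ref{mecke}) it is at most $K\|b\|_{L^2}$, so the kernel $\chi(t,\cdot)$ exists and is bounded in $L^2$. The moment bound in (i) follows from the bound on the $f_i$.

The difference $a(t)-e^{-\gamma(t-s)}a(s)$ vanishes unless an instant falls in $[s,t)$. The Poisson average of $K^{n+1}$ on that event is at most $K'(t-s)$. This gives the increment bound for $a$ and, with the Cauchy--Schwarz inequality, the one for $\chi$. Part (i) is proved. Part (ii) is Gaussian integration by parts, since shifting $\zeta_i$ shifts $h$ by $c_i$.

For (iii) we change the four parts of the input one at a time. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

\emph{Change of $D$.} Interpolate the covariance linearly. Gaussian integration by parts shows that the derivative of the average of $\Phi$ along the interpolation is the average of
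\[
\tfrac12\iint(D-D')(u,u')\,\Phi^{(2)}(\dd u,\dd u').
\]
This is the usual formula when finitely many $\zeta_i$ occur, and the general case follows by truncation and dominated convergence. Since $|D-D'|(u,u')\le\Delta(u)+\Delta(u')$, the expression is at most $K^{n+1}Y^2\|\Delta\|_\nu$. For $\Phi_b$ the same formula contains $\Phi^{(3)}$. The Cauchy--Schwarz inequality and the bound on its marginals give $K^{n+1}Y^2\|\Delta\|_\nu\|b\|_\nu$.

\emph{Change of $R$.} This shifts $h(u)$ by at most $|y|\Delta(u)$. The same bounds hold with $Y^3$ in place of $Y^2$.

\emph{Change of $\Gamma$.} Along a linear interpolation, the derivative of $\Phi$ equals its derivative under the shift of $h(u)$ by $\sum_{\tau_j<u}(G-G')(u,\tau_j)f_j$. By Eq.~(\ref{G}), this shift is at most $K^{n+1}Y\Delta(u)$. Its own derivative in the direction $b$ is at most $K^{n+1}\Delta(u)\|b\|_\nu$. The same bounds follow again, with $Y^3$.

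\emph{Change of $Z$.} Only $\Lambda$ is affected. The derivative of $\log\Lambda$ along a linear interpolation is at most $K\int\Delta_Z\dd\nu$. The derivative of that quantity in the direction $b$ is at most $K^{n+1}\|\Delta_Z\|_\nu\|b\|_\nu$.

Averaging these bounds with Eq.~(\ref{mecke}) and the Cauchy--Schwarz inequality proves (iii). For (iv), take $\Psi=\psi$ and add atoms at $s_1,\dots,s_j$ to $\nu$ in the first three changes. Only two derivatives are needed, and the new atoms contribute at most $K\Delta(t)$. The estimate for the change of $Z$ is as before. \hfill$\square$

\section{Solution of the macroscopic equations}\label{appB}

If $\|\chi\|_T\le\kappa$, then $\|\chi^j\|_T\le\kappa^j[T^{j-1}/(j-1)!]^{1/2}$. Hence $\Gamma=\sum_{j\ge1}(\alpha\chi)^j$ converges. The identity $\Gamma-\Gamma'=\alpha(1+\Gamma)(\chi-\chi')(1+\Gamma')$ gives $\|\Gamma-\Gamma'\|_t\le K_\kappa\|\chi-\chi'\|_t$.

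\emph{A truncated problem.} Let $\mathcal S$ be the set of continuous $(R,A,\chi,Z)$ with $A$ positive semidefinite and
\[
r_-\le Z\le r_+,\qquad \|\chi\|_T\le\kappa,\qquad R(t)^2+A(t,t)\le K_*e^{K_*t}.
\]
It is complete in the supremum norm. Given an element of $\mathcal S$, compute $\Gamma$ and $D$ from the second line of Eqs.~(\ref{closed}). Then compute new values of $R,A,Z,\chi$ from the effective example. Finally, project each $\chi(t,\cdot)$ radially onto the $L^2$ ball of radius $\kappa$. Call the resulting map $\mathcal T$.

As in Eq.~(\ref{basic}),
\begin{equation}\label{mom}
\Ee a(t)^2\le K\int_0^t[1+\Ee x(s)^2]\dd s ,
\end{equation}
where $K$ does not depend on $\kappa$ or $K_*$. Also $\Ee x(s)^2\le K_\kappa[K_*e^{K_*s}+\sup_{u\le s}\Ee a(u)^2]$. Gronwall's inequality gives $\Ee a(t)^2\le K_\kappa e^{K_*t}$, with $K_\kappa$ independent of $K_*$. The new functions are continuous by Lemma~\ref{lem2}(i) and the mean square continuity of $h$. So $\mathcal T$ maps $\mathcal S$ into itself when $K_*$ is large.

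For two elements of $\mathcal S$, let $u(t)$ be the distance between their parts $(R,A,\chi)$ on $[0,t]$, and let $z(t)=\Delta_Z(t)$. By Lemma~\ref{lem2}, the distances between their images satisfy
\[
u_1(t)^2\le K\int_0^t(u^2+z^2),\qquad z_1(t)^2\le Ku(t)^2+K\int_0^tz^2 .
\]
Applying $\mathcal T$ twice gives $u_2^2+z_2^2\le K\int_0^t(u^2+z^2)$. A high power of $\mathcal T$ is therefore a contraction, and $\mathcal T$ has exactly one fixed point. Any two continuous solutions of Eqs.~(\ref{closed}) are fixed points for large $\kappa$ and $K_*$, so they coincide.

\emph{Removing the truncation.} Consider the fixed point. Let $\chi$ be the response before projection and $\chi^\circ$ the projected one, so that $1+\Gamma=(1-\alpha\chi^\circ)^{-1}$. We bound $\chi$ independently of $\kappa$.

By Lemma~\ref{lem2}(ii) and Bessel's inequality, $|(\chi^\circ c)(t)|^2\le|(\chi c)(t)|^2\le\Ee a(t)^2$. The equation for $D$ gives
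\[
|((1-\alpha\chi^\circ)c)(t)|^2=\alpha\Ee a(t)^2,\qquad \alpha\Ee[((1+\Gamma)a)(t)]^2=|c(t)|^2 .
\]
Thus $|c(t)|^2\le(\sqrt\alpha+\alpha)^2\Ee a(t)^2$. Since also $R(t)^2\le\alpha^2\Ee a(t)^2$, we get $\Ee x(t)^2\le K\Ee a(t)^2$ with $K$ depending only on $\alpha$. By Eq.~(\ref{mom}), $\sup_t\Ee a(t)^2$ is bounded independently of $\kappa$.

Equation~(\ref{resp}), the Cauchy--Schwarz inequality and the analogue of Eq.~(\ref{basic}) now give
\begin{equation}\label{apr}
(\chi b)(t)^2+\Ee\dot a(t)^2\le K_1\int_0^t\Ee\dot x(s)^2\dd s,\qquad \dot x=b+(1+\Gamma)\dot a,
\end{equation}
with $K_1$ independent of $\kappa$. For $\tau\le T$ use the norm $\|\phi\|^2=\int_0^\tau e^{-\lambda_0t}\Ee\phi(t)^2\dd t$. Choose $\lambda_0$ so that $\epsilon_0=(K_1/\lambda_0)^{1/2}\le\min\{1/4,1/(6\alpha)\}$. Equation~(\ref{apr}) bounds both $\|\chi b\|$ and $\|\dot a\|$ by $\epsilon_0\|\dot x\|$.

Let $g(\tau)$ be the operator norm of $\Gamma$ for this norm. It is continuous with $g(0)=0$, because the kernel is square integrable. If $g(\tau)\le1$, then $\|\dot x\|\le2\|b\|$. This gives $\alpha\|\chi^\circ b\|\le\|b\|/3$, and hence $g(\tau)\le1/2$. By continuity, $g(T)\le1/2$.

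Returning to Eq.~(\ref{apr}), we find $\|\chi\|_T^2\le4K_1e^{\lambda_0T}$. When $\kappa^2$ exceeds this number the projection does nothing, and the fixed point solves Eqs.~(\ref{closed}). \hfill$\square$

\end{document}
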